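# Constant-factor approximation of graph cut segmentation with connectivity priors on planar images

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Connectivity priors allow graph cut segmentation to recover thin structures, but they make energy minimization NP-hard. We give polynomial-time algorithms with constant approximation ratios in the setting of Vicente, Kolmogorov and Rother: an arbitrary pairwise submodular energy on the 8-connected 2D grid, 4-connected paths, and any minimum width. Cost is measured as the excess over the unconstrained minimum. The ratio is 3 for connecting one pair of pixels and 137 for any number of pairs. The ratio 137 also holds when the whole foreground must be connected, provided that the connectivity graph is planar and contains every edge of the energy.*

*All three algorithms round one linear program. Over the general class of planar instances that we treat, its integrality gap for one pair is exactly 3. On the grid, one pair is at least as hard to approximate as Vertex Cover. If the energy may also couple pixels at distance two, no constant ratio is possible unless P = NP.*

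## 1. Introduction

Graph cut [5, 19] is a standard tool of interactive segmentation because it minimizes its energy exactly. The energy charges for boundary length, so its minimum often loses the thin parts of an object.

**Connectivity priors** Vicente, Kolmogorov and Rother [22] proposed to repair this with a hard constraint. They considered three versions: the foreground is connected (**P0**), it contains a path between two given pixels (**P1**), or it contains such a path of a given width (**P2**). All three are NP-hard. They gave a heuristic for **P1** and **P2**, called DijkstraGC, and a lower bound for a special case of **P1**, which certified optimality on 12 of their 40 test problems. This left open whether any efficient algorithm always stays close to the optimum.

**The role of pairwise terms** With unary terms only, a rounding algorithm just has to select each pixel with small probability. With pairwise terms it must also keep strongly coupled pixels together. Since the data terms have both signs, this has to be controlled separately for the two orientations of every edge. Moreover, the usual relaxation is too weak. It asks that each separator carry foreground mass 1. A strongly coupled strip of width $w$ achieves this with the value $1/w$ at every pixel, and pays a $1/w$ fraction of its true cost.

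**Our approach** We use a relaxation that counts how often a separating curve *enters* the foreground. Its solution defines a metric on the pixels. We then represent each pixel by an interval whose length is its fractional label, placed so that strongly coupled pixels receive nearly the same interval. The foreground consists of the intervals hit by a random periodic set of points.

For one pair, planarity lets us place all intervals consistently on a circle of circumference $1/3$. For many pairs, two rounds on the line suffice. To our knowledge these are the first constant-factor guarantees for these problems with general submodular pairwise terms.

**Related work** Nowozin and Lampert [17] studied relaxations based on separator inequalities. Stühmer et al. [20] obtained a tractable model by restricting paths to a fixed tree. Exact algorithms are known for planar cuts that preserve connectivity, when the terminals to be separated are vertices of the planar graph [2], and for a single enclosing curve with non-negative penalties [3]. Duan [9] gave an $O(\log n)$-approximation for the three-terminal cut problem on general undirected graphs. In these cut problems the same edges carry both cost and connectivity, which is not so in the experiments of [22].

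The closest work is by Kumar, Lokshtanov, Saurabh and Suri [15]. They obtained constant ratios for removing connected obstacles in the plane, including a version with many pairs and penalties. This is essentially our problem without pairwise terms, and our relaxation extends theirs. Planar node-weighted Steiner problems [6] are also special cases without pairwise terms.

Interval rounding is standard for node-weighted cuts [11]. Repeated cutting along distance levels is due to Klein, Plotkin and Rao [14], and was extended to intersecting regions by Lee [16]. Lemma 4 adapts an argument of Fujiwara and Papasoglu [10] about planar annuli. Davies [7] proved related, more general results on the coarse geometry of string graphs. We handle penalties by thresholding, as in [4].

## 2. Problem formulation

We identify a segmentation with its foreground $X\subseteq\mathcal V$. The energy is

$$E(X)=\sum_{v\in\mathcal V}E_v([v\in X])+\sum_{(u,v)\in\mathcal E}E_{uv}([u\in X],[v\in X]),\tag{1}$$

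where all coefficients are rational and each $E_{uv}$ is submodular. We approximate the *excess*

$$e(X)=E(X)-\min_Y E(Y).$$

It does not depend on additive constants. If $E\ge0$, a ratio for $e$ implies the same ratio for $E$.

Paths lie in a connectivity graph $(\mathcal N,\mathcal F)$. In [22] $\mathcal N=\mathcal V$, but we do not require this. Each node $p\in\mathcal N$ has a set $\mathcal Q_p\subseteq\mathcal V$. The node is *open* if $\mathcal Q_p\subseteq X$, and *closed* otherwise. We say that $X$ *links* $s$ and $t$ if a path of open nodes joins them. The problems are as follows.

**P0** Minimize $e(X)$ over non-empty connected sets $X$, where $\mathcal N=\mathcal V$.

**P1** The case of **P2** with $\mathcal N=\mathcal V$ and $\mathcal Q_p=\{p\}$.

**P2** Minimize $e(X)$ over sets that link two given nodes $s,t$.

**P3** Given pairs $(s_i,t_i)$ with penalties $\pi_i\in[0,\infty]$, minimize $e(X)$ plus the penalties of the pairs that are not linked.

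With infinite penalties, **P3** optimizes all of a user's clicks jointly.

The *region* of a pixel $v$ is $R_v=\{p: v\in\mathcal Q_p\}$. We call an instance *planar* if it satisfies the following conditions.

**A1** $(\mathcal N,\mathcal F)$ is a connected graph, given with an embedding in the plane.

**A2** Every $R_v$ is non-empty and connected in this graph.

**A3** For every $(u,v)\in\mathcal E$, some face is incident both to a node of $R_u$ and to a node of $R_v$.

The graph $(\mathcal V,\mathcal E)$ need not be planar. In particular, let $\mathcal F$ be the 4-connected grid and $\mathcal E$ the 8-connected grid. Let $\mathcal Q_p$ be the disc of radius $\delta$ around $p$, or a square containing $p$ in a fixed position, clipped to the image. Then $R_v$ is connected and contains $v$, and any two 8-neighbors share a face. So the model of [22] is planar for every width.

**Theorem 1.** *For planar instances of* **P2***, and hence of* **P1***, a deterministic polynomial-time algorithm finds a feasible set $X$ and a lower bound $\Phi$ on the optimum such that $e(X)\le3\Phi$.*

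**Theorem 2.** *Planar instances of* **P3***, with any number of pairs, have a deterministic polynomial-time 137-approximation.*

**Theorem 3.** *If $(\mathcal V,\mathcal F)$ is connected and planar and $\mathcal E\subseteq\mathcal F$, then* **P0** *has a deterministic polynomial-time 137-approximation.*

The next theorem describes the limits of these results.

**Theorem 4.** *In (a)–(c), let $\mathcal F$ be the 4-connected grid.*

*(a) If $\mathcal E$ is the 8-connected grid, an $\alpha$-approximation for* **P1** *gives an $\alpha$-approximation for weighted Vertex Cover.*

*(b) On the same class of instances, the approximation ratio of DijkstraGC is unbounded.*

*(c) If $\mathcal E$ may join pixels at horizontal distance two, an $\alpha$-approximation for* **P1** *gives an $\alpha$-approximation for Hitting Set.*

*(d) Over planar instances of* **P2***, the supremum of the ratio between the optimum and the bound $\Phi$ of Theorem 1 is exactly 3.*

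By (a), a constant ratio below 2 is NP-hard under the Unique Games Conjecture [13]. A recent preprint [18] states the same hardness for Vertex Cover without the conjecture. By (c) and the inapproximability of Hitting Set [8], dropping **A3** rules out every constant ratio unless P = NP.

To end this section we put **P2** and **P3** in a normal form. Let $X_0$ minimize $E$. Submodularity gives

$$E(X\cup X_0)\le E(X)\quad\text{for all }X,\tag{2}$$

and enlarging $X$ preserves links. As in [22], we may therefore fix $X_0$ to the foreground and delete its pixels from $\mathcal V$ and from all $\mathcal Q_p$. This preserves **A1**–**A3**.

Represent the remaining energy as a cut function with $X$ on the source side, and compute a maximum flow. Then $e(X)$ is the residual capacity of the cut. Since $X=\varnothing$ is now a minimizer, all source arcs are saturated. Hence

$$e(X)=\sum_v a_v[v\in X]+\sum_{u,v}c_{uv}[u\notin X,\ v\in X],\tag{3}$$

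where $a_v,c_{uv}\ge0$, and $c_{uv}=0$ unless $u,v$ are adjacent in $\mathcal E$.

Finally, for each occurrence of a terminal we attach a new leaf with $\mathcal Q=\varnothing$, and use the leaf as the terminal. The terminals are then distinct and lie in no region.

## 3. Algorithms

Section 3.1 defines the relaxation and the basic rounding step. Sections 3.2, 3.3 and 3.4 prove Theorems 1, 2 and 3. We regard **P2** as **P3** with one pair and an infinite penalty.

### 3.1. The relaxation

**Barriers** Let $\Gamma$ be the plane multigraph whose vertices are the non-terminal nodes and the faces of $(\mathcal N,\mathcal F)$. It has one edge for every corner at which such a node meets a face. Let $\hat R_v$ consist of $R_v$ and all faces incident to it. By **A2**, $\hat R_v$ is connected in $\Gamma$. Distinct pixels $u,v$ *touch* if $\hat R_u\cap\hat R_v\ne\varnothing$. By **A3**, $c_{uv}>0$ implies that $u,v$ touch.

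Draw an arc from $s_i$ to $t_i$ in general position. For a walk in $\Gamma$, let $\omega_i$ be its signed number of crossings with this arc. A simple cycle has $\omega_i=\pm1$ if it separates $s_i$ from $t_i$, and $\omega_i=0$ otherwise.

A *state* is a pair $(v,z)$ with $z\in\hat R_v$. We call $v$ its pixel and $z$ its location. The graph $H$ on the states has two kinds of edges:

- a *move* joins $(v,z)$ and $(v,z')$, for each edge $zz'$ of $\Gamma$ inside $\hat R_v$;
- a *switch* joins two states $(u,z)$ and $(v,z)$ with the same location.

The locations along a walk in $H$ form a walk in $\Gamma$, its *trace*. We evaluate $\omega_i$ on the trace. A *loop* is a walk in $H$ whose trace is closed; its first and last pixels may differ. An *$i$-barrier* is a loop with odd $\omega_i$.

**Lemma 1.** *$X$ links $s_i$ and $t_i$ if and only if every $i$-barrier uses a pixel of $X$.*

*Proof.* Suppose that an $i$-barrier uses no pixel of $X$. Its trace contains a simple cycle with odd $\omega_i$. This cycle separates the terminals and meets the drawing of $(\mathcal N,\mathcal F)$ only in closed nodes. So the pair is not linked.

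Conversely, suppose that the closed nodes separate the terminals. By the standard duality for vertex cuts in plane graphs, some cycle of $\Gamma$ separates them and passes only through faces and closed nodes. Each of its edges joins a closed node $p$ to a face, so it is the trace of a move of a pixel in $\mathcal Q_p\setminus X$. Joining these moves by switches gives an $i$-barrier that avoids $X$. ∎

**The linear program** There is a variable $x_v\in[0,1]$ for each pixel and a length $\ell_{uv}=\ell_{vu}$ for each touching pair. Each terminal pair has a variable $\xi_i\in[0,1]$, which is fixed to 0 if $\pi_i=\infty$. Put

$$y_{uv}=\ell_{uv}+\tfrac12(x_v-x_u).$$

In $H$, a switch between $u$ and $v$ has length $\ell_{uv}$, and a move has length 0. We write $\ell(W)$ for the length of a walk. The relaxation is

$$\Phi=\min\ \sum_v a_vx_v+\sum_{u,v}c_{uv}y_{uv}+\sum_i\pi_i\xi_i$$

subject to

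$$|x_u-x_v|\le2\ell_{uv}\le x_u+x_v\tag{4}$$

for all touching $u,v$, and

$$\tfrac12(x_u+x_v)+\ell(W)\ge1-\xi_i\tag{5}$$

for every $i$-barrier $W$ with first pixel $u$ and last pixel $v$.

To see that this is a relaxation, let $x$ be the indicator of $X$, let $\ell_{uv}=|x_u-x_v|/2$, and let $\xi$ indicate the unlinked pairs. Then $y_{uv}=[u\notin X,\ v\in X]$, so by (3) the objective is the cost of $X$. The left side of (5) counts the maximal runs of foreground pixels along $W$. Thus (5) holds by Lemma 1.

A violated inequality (5) can be found by shortest path computations in the two-fold cover of $H$ that records the parity of $\omega_i$. So the ellipsoid method [12] solves the program in polynomial time. From now on $(x,\ell,\xi)$ is an optimal solution.

**Rounding by intervals** Fix a period $\Delta>0$ and choose $\rho$ uniformly in $[0,\Delta)$. A pixel $v$ placed at a position $\varphi_v\in\mathbb R$ is *hit* if the interval

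$$I_v=[\varphi_v-x_v/2,\ \varphi_v+x_v/2]$$

meets $\rho+\Delta\mathbb Z$. This has probability $\min(1,x_v/\Delta)$. Call $v$ *heavy* if $x_v\ge\Delta$, and *light* otherwise. Heavy pixels are always hit, so their positions do not matter. Let $H^\circ$ be the subgraph of $H$ induced by the states of light pixels. By (4), all its edges are shorter than $\Delta$.

**Lemma 2.** *Let $u,v$ touch. If both are light, assume $|\varphi_u-\varphi_v|\le\ell_{uv}$. Then:*

*(a) The probability that $v$ is hit and $u$ is not is at most $y_{uv}/\Delta$.*

*(b) If neither is hit, then $\varphi_u$ and $\varphi_v$ lie in the same component of $\mathbb R\setminus(\rho+\Delta\mathbb Z)$.*

*Proof.* By (4), $y_{uv}\ge\max(0,x_v-x_u)$. If $u$ is heavy, the probability in (a) is 0. If only $v$ is heavy, it is $1-x_u/\Delta\le(x_v-x_u)/\Delta$.

Let both be light. At either end, $I_v$ extends beyond $I_u$ by at most $\ell_{uv}+(x_v-x_u)/2=y_{uv}$. If it extends at both ends, the total is $x_v-x_u\le y_{uv}$. So $I_v\setminus I_u$ has length at most $y_{uv}$, which proves (a).

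For (b), both pixels are light. Their intervals intersect because $|\varphi_u-\varphi_v|\le(x_u+x_v)/2$. The union is therefore an interval that avoids $\rho+\Delta\mathbb Z$. ∎

### 3.2. One pair: rounding on a circle

Here $\xi=0$ and $\Delta=1/3$, and we omit the index $i$. Constraint (5) asks for the same length however many times a walk winds. The next lemma shows that among light pixels the length must grow linearly with the winding number.

**Lemma 3.** *Every closed walk $W$ in $H^\circ$ satisfies $\ell(W)\ge|\omega(W)|/3$.*

*Proof.* After reversing $W$ if necessary, we use induction on $w=\omega(W)\ge0$. The case $w=0$ is trivial.

Let $w\ge1$. Among the subwalks of $W$ that are loops with $\omega\ge1$, choose $W'$ with the fewest moves. We claim that $\omega(W')=1$.

Let $z_0,\dots,z_r=z_0$ be its trace. The vertex $z_0$ occurs only at the ends, since otherwise $W'$ splits into two loops, one of which contradicts its choice. Starting from $z_1$, repeatedly skip to the last occurrence of the current vertex and take the next edge. The skipped parts are traces of loops with fewer moves than $W'$, so each has $\omega\le0$. What remains is a simple cycle of $\Gamma$, or one edge traversed twice, and so has $\omega\le1$. This proves the claim.

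Thus $W'$ is a barrier, say from $(u,z)$ to $(v,z)$. Both pixels are light, so (5) gives $\ell(W')>2/3$. Replace $W'$ in $W$ by the switch from $(u,z)$ to $(v,z)$, or by nothing if $u=v$. The switch is shorter than $1/3$. We obtain a closed walk in $H^\circ$ with winding number $w-1$ and length at most $\ell(W)-1/3$. The induction hypothesis completes the proof. ∎

The algorithm is shown in Fig. 1.

> 1. Compute the normal form (3) and solve the linear program.
> 2. Give each directed edge $f$ of $H^\circ$ the weight $\ell(f)+\omega(f)/3$.
> 3. Add a source with an edge of weight 0 to every state of $H^\circ$. Compute the distances $\varphi$ from it by Bellman–Ford.
> 4. Place each light pixel $v$ at $\varphi(v,z)$, for any $z\in\hat R_v$.
> 5. Let $X_\rho$ be the set of hit pixels. Return the best $X_\rho$ over $\rho\in[0,1/3)$, together with $X_0$.

Figure 1. **The 3-approximation for P1 and P2.**

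*Proof of Theorem 1.* By Lemma 3 there is no negative cycle, so $\varphi$ exists. Apply the triangle inequality to both directions of each edge. Along a move $f$, the value of $\varphi$ changes by exactly $\omega(f)/3$. Along a switch between $u$ and $v$, it changes by at most $\ell_{uv}$ in absolute value. Since $\hat R_v$ is connected, $\varphi(v,z)$ modulo $1/3$ does not depend on $z$. Hence neither does the event that $v$ is hit.

We show that every $X_\rho$ is feasible. Take a loop that avoids $X_\rho$, and close it with a switch if necessary. The integer $\lfloor3(\varphi-\rho)\rfloor$ changes by $\omega(f)$ along each move $f$. By Lemma 2(b) it does not change along a switch. So the loop has $\omega=0$ and is not a barrier. By Lemma 1, $X_\rho$ links the pair.

For touching light pixels, apply Lemma 2(a) with the positions at a common location. Together with (3) this gives

$$\mathbb E\,e(X_\rho)\le3\sum_va_vx_v+3\sum_{u,v}c_{uv}y_{uv}=3\Phi.$$

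The set $X_\rho$ changes at no more than $2|\mathcal V|$ values of $\rho$, so step 5 takes polynomial time. ∎

### 3.3. Many pairs: two rounds on the line

Set $\Delta=2/137$. Call pair $i$ *active* if $\xi_i\le1/137$. For an active pair, the right side of (5) is at least $68\Delta$. We will link all active pairs.

Let $\Lambda$ be the graph on the light pixels in which touching pixels are joined by an edge of length $\ell_{uv}$. Let $d$ be its shortest path distance. We treat each component of $\Lambda$ separately, so the light pixels below belong to one component.

**First round** Choose a root pixel $r$ and place each light pixel at $\varphi_1(v)=d(r,v)$. With a random offset $\rho_1$, put all hit pixels into $X$, including the heavy ones. Call the others *survivors*.

Each survivor lies in a *window* $\alpha\in\rho_1+\Delta\mathbb Z$, meaning that $\alpha<\varphi_1(v)<\alpha+\Delta$. By Lemma 2(b), touching survivors lie in the same window.

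**Second round** For each window $\alpha$ that contains a survivor, put

$$Z_\alpha=\bigcup\{\hat R_v:\varphi_1(v)\le\alpha-\Delta\}.$$

Let $H_\alpha$ be the subgraph of $H^\circ$ induced by the states $(v,z)$ with $\varphi_1(v)<\alpha+\Delta$ and $z\notin Z_\alpha$. In each component of $H_\alpha$ choose a root state by a fixed rule, and let $\varphi_2$ be the distance from it within $H_\alpha$.

Let $v$ be a survivor in this window. Edges of $\Lambda$ are shorter than $\Delta$, so $\hat R_v$ is disjoint from $Z_\alpha$. All states of $v$ therefore lie in $H_\alpha$ and have a common value $\varphi_2(v)$. Touching survivors satisfy $|\varphi_2(u)-\varphi_2(v)|\le\ell_{uv}$.

Place the survivors at $\varphi_2$. With an independent offset $\rho_2$, add those that are hit to $X$.

**Lemma 4.** *Any two pixels in the same component $C$ of $\Lambda-X$ satisfy $d(u,v)\le33\Delta$.*

We use the following form of the van Kampen–Hanani–Tutte theorem [21]: under any continuous map of $K_{3,3}$ into the plane, two edges without a common endpoint have intersecting images.

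*Proof.* Measure lengths in units of $\Delta$. The component $C$ lies in one window $\alpha$. Its states form a connected subgraph of $H_\alpha$. Let $\sigma_0$ be the root of the component of $H_\alpha$ that contains them. By Lemma 2(b), there is a number $\beta$ with $\beta<\varphi_2<\beta+1$ on $C$.

Write $d_\alpha$ for distance in $H_\alpha$. It is at least the distance $d$ between the corresponding pixels. Two states of $H_\alpha$ with the same location are at $d_\alpha$-distance less than 1.

If $Z_\alpha$ is empty, then $\alpha<1$ and $C$ is within distance 2 of $r$. If $\beta<3$, then $C$ is within distance 4 of $\sigma_0$. In both cases we are done. So assume that $\beta\ge3$ and fix $z_0\in Z_\alpha$. The set $Z_\alpha$ contains $\hat R_r$. It is connected in $\Gamma$, because the pixels that define it form a ball around $r$ in $\Lambda$.

Suppose that $d(v_1,v_3)>33$ for some $v_1,v_3\in C$. On a path in $C$ from $v_1$ to $v_3$, let $v_2$ be the first pixel with $d(v_1,v_2)>16$. Then $d(v_1,v_2)<17$, so

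$$d(v_i,v_j)>16\quad\text{for all }i\ne j.\tag{6}$$

Let $L_i$ be a shortest path in $H_\alpha$ from $\sigma_0$ to a state $\gamma_i$ of $v_i$. Since $\varphi_2(\gamma_i)<\beta+1$,

$$\sigma\in L_i\ \text{ and }\ \varphi_2(\sigma)>\beta-b\quad\Longrightarrow\quad d_\alpha(\sigma,\gamma_i)<b+1.\tag{7}$$

Let $m_i$ be the last state of $L_i$ with $\varphi_2\le\beta-3$. Then $\varphi_2(m_i)>\beta-4$. Define three walks in $\Gamma$ starting at the location of $m_i$.

- $A_i$ is the trace of $L_i$ from $m_i$ back to $\sigma_0$.
- $B_i$ is the trace of $L_i$ from $m_i$ to $\gamma_i$, continued through states of $C$ to $\gamma_1$.
- $D_i$ follows a shortest path of $\Lambda$ from the pixel of $m_i$ to $r$, moving inside each $\hat R_v$ to a location shared with the next pixel. As soon as it reaches $Z_\alpha$, it continues inside $Z_\alpha$ to $z_0$.

Before $D_i$ reaches $Z_\alpha$, its pixels satisfy $\alpha-1<\varphi_1<\alpha+1$. Its states up to that point therefore lie in $H_\alpha$, at $d_\alpha$-distance less than 2 from $m_i$. Now let $i\ne j$.

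*$D_i$ does not meet $A_j$ or $B_j$.* The latter walks avoid $Z_\alpha$. A common location would thus give a state $\sigma$ on one of them with $d_\alpha(\sigma,m_i)<3$. Then $\beta-7<\varphi_2(\sigma)<\beta$. So $\sigma$ is not a state of $C$, and it lies on $L_j$. By (7), $d(v_i,v_j)<5+3+8=16$, contrary to (6).

*$A_i$ does not meet $B_j$.* Otherwise there are states $\sigma$ on $A_i$ and $\sigma'$ on $B_j$ with $d_\alpha(\sigma,\sigma')<1$. Since $\varphi_2(\sigma)\le\beta-3$, the state $\sigma'$ is not a state of $C$. So it lies on $L_j$, at or after $m_j$. Hence $\varphi_2(\sigma')>\beta-4$ and $\varphi_2(\sigma)>\beta-5$. By (7), $d(v_i,v_j)<6+1+5$, again contrary to (6).

The nine walks map $K_{3,3}$ into the plane. One side goes to the locations of $m_1,m_2,m_3$, and the other to $z_0$ and the locations of $\sigma_0$ and $\gamma_1$. Edges without a common endpoint have disjoint images, which is impossible. ∎

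*Proof of Theorem 2.* Suppose that an active pair $i$ is not linked. By Lemma 1, some $i$-barrier avoids $X$. Adding a switch if necessary gives a closed walk $\tau_0,\dots,\tau_k=\tau_0$ with odd $\omega_i$, whose pixels lie in one component of $\Lambda-X$.

By Lemma 4 there are walks $T_j$ in $H^\circ$ from $\tau_0$ to $\tau_j$ of length at most $33\Delta$. Take $T_0$ and $T_k$ to be trivial. For each $j$, form the closed walk consisting of $T_{j-1}$, the edge $\tau_{j-1}\tau_j$, and $T_j$ reversed. Their values of $\omega_i$ have an odd sum, so one of them is an $i$-barrier. For this barrier, the left side of (5) is less than

$$\Delta+33\Delta+\Delta+33\Delta=68\Delta,$$

a contradiction. So all active pairs are linked.

Each pixel enters $X$ with probability at most $2x_v/\Delta=137x_v$. Let $u,v$ touch. If $v\in X$ and $u\notin X$, then in one of the two rounds both took part, $v$ was hit, and $u$ was not. Apply Lemma 2(a) to each round, conditioning on $\rho_1$ for the second. The probability of this event is at most $137y_{uv}$. An inactive pair costs at most $\pi_i\le137\pi_i\xi_i$. The expected total cost is therefore at most $137\Phi$.

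The hit set, the grouping into windows and the graphs $H_\alpha$ change at only $O(|\mathcal V|)$ values of $\rho_1$. For each outcome, the result changes at $O(|\mathcal V|)$ values of $\rho_2$. Trying all cases makes the algorithm deterministic. ∎

### 3.4. A connected foreground

*Proof of Theorem 3.* We return to the original energy, shifted so that $E(\varnothing)=0$. Since $\mathcal E\subseteq\mathcal F$, we have $E(A\cup B)=E(A)+E(B)$ whenever $A,B$ are disjoint and non-adjacent in $\mathcal F$.

Let $K_1,\dots,K_k$ be the components of the minimizer $X_0$. Put $\pi_i=-E(K_i)$. This is non-negative, since removing $K_i$ from $X_0$ cannot lower the energy.

For a pixel $r$, define an instance of **P3** with $\mathcal Q_p=\{p\}$. For each $i$ it has a pair $(r,t_i)$ with $t_i\in K_i$ and penalty $\pi_i$. It also has the pair $(r,r)$ with infinite penalty. This instance is planar. We convert solutions in both directions without increasing their cost.

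Let $X\ni r$ be connected. Let $J$ index the components $K_i$ that neither meet $X$ nor are adjacent to it. The set $X\cup X_0$ links all pairs outside $J$. Applying (2) to $X\cup\bigcup_{i\in J}K_i$ gives

$$E(X\cup X_0)+\sum_{i\in J}\pi_i\le E(X).$$

Conversely, let $Y\supseteq X_0$ contain $r$, and let $X$ be the component of $r$ in $Y$. The unlinked pairs are indexed by $J=\{i:K_i\cap X=\varnothing\}$. With $K=X_0\cap X$,

$$E(Y\setminus X)+E(K)=E((Y\setminus X)\cup K)\ge E(X_0)=E(K)-\sum_{i\in J}\pi_i.$$

Therefore

$$E(X)=E(Y)-E(Y\setminus X)\le E(Y)+\sum_{i\in J}\pi_i.$$

Run the algorithm of Theorem 2 for every $r$, take the component of $r$ in each result, and return the best of these. For $r$ in an optimal solution of **P0**, the excess is at most 137 times the optimum. ∎

## 4. Limits of approximation

This section proves Theorem 4.

### 4.1. Pixel grids and DijkstraGC

We use three kinds of pixels. *Free* pixels have no energy terms. *Blocked* pixels cost $M$ in the foreground. The remaining pixels have *colors*, and each color has a weight.

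The pixels of one color are tied together by terms $M\,|[u\in X]-[v\in X]|$ on a connected subgraph of $\mathcal E$. One of them carries the color's weight as its foreground cost. We choose $M$ larger than the total weight of all colors.

Then $\min E=0$. A solution of energy below $M$ avoids blocked pixels, takes each color entirely or not at all, and pays the weights of the colors taken. Any solution of energy at least $M$ can be replaced by the cheaper one that takes all unblocked pixels.

**Proof of (a)** We realize on the grid the corridor reduction known for obstacle removal [1]. Given a vertex-weighted graph with $m$ edges, use one color per vertex.

The corridor consists of rows $-1,0,1$ and columns $0,\dots,10m+5$, with $s$ and $t$ at its ends. For the $j$th edge, block $(10j,0)$ and give the two *gates* $(10j,\pm1)$ the colors of the edge's endpoints. The rest of the corridor is free.

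Continue each gate by a stub $(10j+1,\pm2)$, $(10j+2,\pm3)$ of the same color. Block all other pixels in a margin of width two around the corridor. Outside the margin, join the stubs of each color by widely spaced horizontal and vertical wires, passing around an end of the corridor where needed.

Wires of different colors cross as follows. Suppose that they run along row 0 and column 1 in local coordinates. Replace pixel $(1,0)$ of the horizontal wire by $(1,1)$, and pixel $(1,1)$ of the vertical wire by $(0,1)$. The wires are now disjoint, and each is still 8-connected. Block all remaining pixels. The grid has polynomial size.

A 4-connected path of unblocked pixels cannot get past the first pixel of a stub. So a path from $s$ to $t$ must use a gate in every column $10j$, and one open gate in each such column suffices. The feasible sets of colors are exactly the vertex covers. ∎

**Proof of (b)** Apply this construction to a star whose center has weight 2 and whose $m\ge2$ leaves have weight 1. The optimum is 2.

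DijkstraGC stores one path for each pixel and scans pixels in order of label. The label is the least energy of a set containing the stored path. For a path of unblocked pixels, this is the total weight of its colors.

Suppose that the free pixels just before the $j$th pair of gates have label $j-1$, with paths through leaf gates only. The leaf gate then receives label $j$, and the center gate receives $j+1$. So all free pixels up to the next pair of gates are scanned with label $j$ before this center gate is scanned. By induction, DijkstraGC returns energy $m$. ∎

**Proof of (c)** Given sets $S_1,\dots,S_m\subseteq\{1,\dots,n\}$, use rows $1,\dots,2n$ and columns $1,\dots,4m+1$.

- In every even column, the pixel in row $2i$ has color $i$.
- Columns $1,5,\dots,4m+1$ are free.
- In column $4j-1$, the pixel in row $2i$ is free if $i\in S_j$.

All other pixels are blocked. Each color is connected by horizontal edges of length two. Put $s$ in the first column and $t$ in the last.

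A path can get from column $4j-3$ to column $4j+1$ only along a row $2i$ with $i\in S_j$. The feasible sets of colors are exactly the hitting sets. ∎

### 4.2. Tightness of the lower bound

**Proof of (d)** Theorem 1 shows that the ratio is at most 3. For the converse, fix $m\ge3$. Take a cylinder with angles in $\mathbb R/m\mathbb Z$, cap both ends, and put $s$ and $t$ in the caps.

Build a complete $m$-ary tree of depth $m^3$ whose nodes are height intervals, called *blocks*. The children of a block are disjoint subintervals of it, numbered $0,\dots,m-1$ from the bottom.

Every block of depth $h<m^3$ has one curve of weight $m^{-h-1}$ for each $a\in\mathbb Z_m$. Curve $a$ runs vertically at angle $a+j$ through child $j$. Between consecutive children it advances by one unit of angle along a straight segment. The total weight of all curves is $m^3$.

Let $(\mathcal N,\mathcal F)$ be a sufficiently fine triangulation in which the curves are paths. There is one pixel per curve, with that curve as its region and its weight as its foreground cost. There are no pairwise terms.

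Two curves meet only when the block of one is a proper ancestor of the block of the other. They then meet in a single vertical segment. So a small neighborhood of two curves contains no closed curve that winds around the cylinder, and every barrier uses at least three pixels. Hence $x\equiv\ell\equiv1/3$ is feasible, and $\Phi\le m^3/3$.

Now let $X$ link $s$ and $t$, and call the curves outside $X$ *kept*. Descend the tree uniformly at random. The total kept weight is $1/m$ times the expected number of kept curves in the blocks visited.

Let $U\subseteq\mathbb Z_m$ be the set of angles at which kept curves of ancestors pass through the current block. This set only grows during the descent. If the current block has a kept curve, the next step inserts a uniformly random angle into $U$. By the coupon collector bound, the expected number of blocks with a kept curve that are visited while $U\ne\mathbb Z_m$ is at most $m^2$. Each has at most $m$ kept curves.

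Once $U=\mathbb Z_m$, a block has at most one kept curve. Indeed, curve $a$ takes every angular step except the one from $a-1$ to $a$, and any other curve of the block takes that step. With the vertical curves at angles $a-1$ and $a$, two kept curves would contain a closed curve that winds once around the cylinder. This would separate $s$ from $t$.

The kept weight is thus at most $(m\cdot m^2+m^3)/m=2m^2$. The optimum is at least $m^3-2m^2$, and its ratio to $\Phi$ is at least $3(1-2/m)$. ∎

## 5. Conclusions and Future Work

The path and width priors of [22] can be approximated within a constant factor in the image model for which they were proposed. This holds for every pairwise submodular energy on that grid, every width and any number of clicks. The algorithm also returns a lower bound that certifies its result. DijkstraGC has no such guarantee, and with a $5\times5$ neighborhood no polynomial-time algorithm has one for **P1** unless P = NP.

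Three questions remain open here.

1. For one pair we have not closed the gap between the hardness factor 2 and the ratio 3. Theorem 4(d) shows that our lower bound cannot certify a better ratio on all planar instances.
2. Theorem 3 needs $\mathcal E\subseteq\mathcal F$, so it does not cover **P0** with an 8-connected energy and a 4-connected foreground.
3. We have not implemented the algorithms or optimized the constant 137. For one pair the rounding needs only one shortest path computation and one sweep, so interactive use would depend mainly on a fast solver for the linear program.

## References

[1] S. Bandyapadhyay, N. Kumar, S. Suri, and K. Varadarajan. Improved approximation bounds for the minimum constraint removal problem. In *APPROX*, 2018.

[2] M. Bentert, P. G. Drange, F. V. Fomin, P. A. Golovach, and T. Korhonen. Two-sets cut-uncut on planar graphs. arXiv:2305.01314, 2023.

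[3] T. Biedl, É. Colin de Verdière, F. Frati, A. Lubiw, and G. Rote. Finding a shortest curve that separates few objects from many. In *SoCG*, 2025.

[4] D. Bienstock, M. X. Goemans, D. Simchi-Levi, and D. Williamson. A note on the prize collecting traveling salesman problem. *Mathematical Programming*, 59, 1993.

[5] Y. Boykov and M.-P. Jolly. Interactive graph cuts for optimal boundary and region segmentation of objects in N-D images. In *ICCV*, 2001.

[6] J. Byrka, M. Lewandowski, and C. Moldenhauer. Approximation algorithms for node-weighted prize-collecting Steiner tree problems on planar graphs. arXiv:1601.02481, 2016.

[7] J. Davies. String graphs are quasi-isometric to planar graphs. arXiv:2510.19602, 2025.

[8] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[9] Q. Duan. An $O(\log n)$-approximation for three-terminal reachability-preserving minimum edge cut. arXiv:2607.20114, 2026.

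[10] K. Fujiwara and P. Papasoglu. Asymptotic dimension of planes and planar graphs. *Trans. AMS*, 374, 2021.

[11] N. Garg, V. V. Vazirani, and M. Yannakakis. Multiway cuts in node weighted graphs. *J. Algorithms*, 50, 2004.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Computer and System Sciences*, 74, 2008.

[14] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *STOC*, 1993.

[15] N. Kumar, D. Lokshtanov, S. Saurabh, and S. Suri. A constant factor approximation for navigating through connected obstacles in the plane. In *SODA*, 2021.

[16] J. R. Lee. Separators in region intersection graphs. In *ITCS*, 2017.

[17] S. Nowozin and C. H. Lampert. Global connectivity potentials for random field models. In *CVPR*, 2009.

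[18] OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, 2026.

[19] C. Rother, V. Kolmogorov, and A. Blake. GrabCut: interactive foreground extraction using iterated graph cuts. In *SIGGRAPH*, 2004.

[20] J. Stühmer, P. Schröder, and D. Cremers. Tree shape priors with connectivity constraints using convex relaxation on general graphs. In *ICCV*, 2013.

[21] W. T. Tutte. Toward a theory of crossing numbers. *J. Combinatorial Theory*, 8, 1970.

[22] S. Vicente, V. Kolmogorov, and C. Rother. Graph cut based image segmentation with connectivity priors. In *CVPR*, 2008.
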